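\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Inj}{\operatorname{Inj}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Sharp Stability Constant for Identifying Interaction Kernels
from Evolved Particle Systems on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
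We study the recovery of the radial interaction kernel of a first-order system of $N$ particles on a Riemannian manifold. Tang, Tuerkoen and Zhou proved that this inverse problem is well posed, with stability constant $\sqrt{N-1}/N$, when the observed positions are conditionally i.i.d. The dynamics does not preserve this property. We prove that, for all large $N$, a bound of the same optimal order holds at each individual time of any bounded interval. The initial density may be discontinuous and may have a sharp edge. The bound holds on the whole weighted $L^2$ space of kernels of any range below the injectivity radius. This includes distances beyond the diameter of the mean-field swarm, which are observed only on rare events. If the range is below that diameter and the mean-field operator is injective, we show that the best constant is asymptotic to $\sqrt{N-1}/N$. This is the case at all times for fully supported data on Euclidean and hyperbolic space. On the sphere the constant can decay in time, and for atomic i.i.d.\ initial data identifiability can be lost immediately.
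\end{abstract}

\section{Introduction}

Many models of consensus, aggregation and synchronization describe agents that move on a curved state space and respond to one another according to their distance. On a Riemannian manifold $\M$ with distance $d$, the basic first-order model is
\begin{equation}\label{system}
\dot x_i=\frac1N\sum_{j=1}^N\phi(d(x_i,x_j))\,w(x_i,x_j),\qquad w(x,z)=\exp_x^{-1}z,\qquad i=1,\dots,N.
\end{equation}
The kernel $\phi$ is usually unknown. Maggioni, Miller, Qiu and Zhong \cite{MMQZ} estimate it by least squares from positions and velocities along trajectories with i.i.d.\ initial positions. Their convergence theory assumes a \emph{geometric coercivity condition}, which is a stability estimate for a linear inverse problem.

Let $A$ map a candidate kernel $\varphi$ on $[0,R]$ to the corresponding right-hand side of \eqref{system}. Let $\mu_t$ be the law of $(x_1,\dots,x_N)$ at time $t$, and put $r=d(x_1,x_2)$. In the normalization of Tang, Tuerkoen and Zhou \cite{TTZ}, the relevant norms are
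\[
\|A\varphi\|_{L^2(\mu_t)}^2=\E\Big|\frac1N\sum_{j\ge2}\varphi(d(x_1,x_j))w(x_1,x_j)\Big|^2,
\qquad \|\varphi\|^2_{L^2(\rho_t)}=\E[\varphi(r)^2r^2].
\]
We measure stability by
\begin{equation}\label{kappa}
\kappa_N(t)=\frac{N^2}{N-1}\ \inf_{0\ne\varphi\in L^2([0,R];\rho_t)}
\frac{\|A\varphi\|^2_{L^2(\mu_t)}}{\|\varphi\|^2_{L^2(\rho_t)}}.
\end{equation}
The main result of \cite[Proposition 4.1]{TTZ} states that $\|A\varphi\|\ge\frac{\sqrt{N-1}}{N}\|\varphi\|$ for i.i.d.\ positions. For \eqref{system} this means $\kappa_N(0)\ge1$. We ask what remains of it once the particles have interacted.
\begin{itemize}
\item[] \textbf{Question 1.} For $t>0$, is $\kappa_N(t)$ bounded away from zero uniformly in $N$?
\item[] \textbf{Question 2.} When does $\kappa_N(t)$ tend to the i.i.d.\ value $1$ as $N\to\infty$?
\end{itemize}
There are two difficulties. First, the dynamics creates correlations of order $1/N$, which is the order of the quantity to be bounded, and $\varphi$ has no smoothness with which to control them. Second, a normalized $\varphi$ may live on distances that occur with exponentially small probability, where the mean-field approximation gives no information.

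\paragraph{Related work and contribution}
Coercivity conditions for kernel learning go back to \cite{BFHM,LZTM}. In \cite{LZTM,LMT} they are proved for observations at the initial time, and \cite{LZTM} conjectures that they hold much more generally. For stochastic systems in $\R^n$, the papers \cite{LLMTZ,LiLu} obtain coercivity on finite-dimensional spaces, for linear dynamics or for special potentials at or near equilibrium. Minimax rates under a coercivity assumption are found in \cite{WSL}, mean-field equations are treated in \cite{LangLu}, and steady states in \cite{HMZ}.

The closest work is \cite{TTZ}. It approaches positive times by comparing $\mu_t$ with a product measure \cite[Corollary 4.5]{TTZ}. This needs two-sided bounds on the density ratio. Liouville's formula gives bounds of size $e^{\pm CNt}$, and no comparison with $\mu_0$ is possible when the support moves. The fluctuation theory of deterministic mean-field systems \cite{BH,Du} sees the correct scale $1/N$, but it concerns smooth observables. We do not know of an earlier published lower bound for \eqref{kappa} at $t>0$ that is uniform in $N$. Our contributions are the following.
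\begin{itemize}
\item We answer \textbf{Question 1}: $c\le\kappa_N(t)\le1$ for $t\le T$ and $N\ge N_0$, with no relation required between $R$ and the size of the swarm (Theorem \ref{main}). The geometric coercivity condition of \cite{MMQZ} follows for these $N$ and every choice of observation times.
\item We answer \textbf{Question 2} by a criterion on the mean-field limit. We verify it on Euclidean and hyperbolic space, and show that the conclusion can fail on the sphere.
\item We show that, in contrast with $t=0$, no lower bound at positive times can be independent of the initial distribution.
\end{itemize}
Several classical ideas enter the proof: Dobrushin's stability estimate \cite{Do}, the Cram\'er--Rao method of bounding a second moment from below by testing against a divergence, the divergence structure of Jacobians, the Efron--Stein inequality, and the dilation argument behind Hardy's inequality.

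\section{Notation and Preliminaries}

\paragraph{Notation:}
We fix $T>0$. Constants $c,C>0$ may depend on $\M,\phi,R,T$, on the initial density, and on cutoffs fixed in the course of a proof. They never depend on $N$, on $t\in[0,T]$ or on $\varphi$. We write $\E[Z;S]=\E[Z1_S]$ and $\|Z\|=(\E|Z|^2)^{1/2}$. Derivatives of Lipschitz maps are understood almost everywhere, and tensors at nearby points are compared in local frames.

\subsection{Preliminaries in geometry}
The manifold $\M$ is smooth, connected and complete, of dimension $n\ge1$, with volume measure $dx$. We fix $0<R<R'<\Inj(\M)$ and put $\lambda(dr)=r^{n-1}dr$. In polar coordinates $z=\exp_x(r\theta)$ with $r\le R'$, the volume is comparable to $\lambda(dr)\,d\theta$, and $\exp$ and $w$ have bounded derivatives. These bounds are uniform for $x$ in a bounded set, and for all $x$ if $\M$ is homogeneous.

The \emph{radial frame} about a point $z_0$ is obtained by parallel transport of an orthonormal basis along the geodesics from $z_0$. Its connection coefficients at $z$ are $O(d(z,z_0))$.

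\subsection{Interactions on the manifold}
The initial positions $Y=(y_1,\dots,y_N)$ are the first $N$ terms of an i.i.d.\ sequence with law $\nu_0=p\,dx$. We assume (A1) and (A2) throughout, except in Section \ref{sec:fail}.
\begin{itemize}
\item[(A1)] $\phi$ is Lipschitz on $[0,\infty)$, is $C^1$ outside a finite set, and has compact support in $[0,\Inj(\M))$.
\item[(A2)] $p$ is bounded, vanishes outside a connected open set $\Omega$, and has a positive lower bound on each compact subset of $\Omega$. Either $\Omega$ is bounded or $\M$ is homogeneous.
\item[(A3)] If $\Omega$ is bounded and $\Omega\ne\M$, then $\inf_\Omega p>0$ and $\Omega$ has Lipschitz boundary, meaning that it is locally the region above a Lipschitz graph.
\end{itemize}
Uniform distributions on spheres, balls and cubes are covered, and so are Gaussians.

Put $K(x,z)=\phi(d(x,z))w(x,z)$. If $\Omega$ is bounded, we multiply $K$ by a smooth compactly supported cutoff that equals $1$ on the region reachable from $\Omega\times\Omega$ by time $T$. This does not change the system, and it makes $K$ and $\nabla K$ bounded in all cases.

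For a probability measure $\nu$, define the mean-field flow $\Phi^\nu_t:\M\to\M$ by
\[
\partial_t\Phi^\nu_t(y)=\int K(\Phi^\nu_ty,\Phi^\nu_ty')\,d\nu(y'),\qquad\Phi_0^\nu=\mathrm{id}.
\]
We write $\Phi_t$ when $\nu=\nu_0$, and $\Phi^Y_t$ when $\nu=\nu_Y:=\frac1N\sum_i\delta_{y_i}$. Thus $x_i=\Phi^Y_t(y_i)$, which defines $x_i$ for every $Y\in\M^N$. Put
\[
\nu_t=(\Phi_t)_*\nu_0=p_t\,dx,\qquad\Omega_t=\Phi_t(\Omega),\qquad D_t=\operatorname{diam}\Omega_t\in(0,\infty].
\]
If $\Omega$ is unbounded or $\Omega=\M$, then $R<D_t$.

We also need the linearized flow. Let $Q_s(y,y')=\nabla_2K(\Phi_sy,\Phi_sy')$ and $P_s(y)=\int\nabla_1K(\Phi_sy,\Phi_sy')\,d\nu_0(y')$. With dots denoting covariant time derivatives, consider
\begin{equation}\label{lin}
\dot\zeta_s(y)=P_s(y)\zeta_s(y)+\int Q_s(y,y')\zeta_s(y')\,d\nu_0(y').
\end{equation}
In parallel frames this is a linear equation in $L^2(\nu_0;\R^n)$ with bounded coefficients. Its solution operator $L_t:\zeta_0\mapsto\zeta_t$ is therefore \emph{invertible}. It has the form
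\[
L_t\zeta(y)=D\Phi_t(y)\zeta(y)+\int\Gamma_t(y,y')\zeta(y')\,d\nu_0(y'),
\]
where the bounded kernel $\Gamma$ solves $\Gamma_0=0$ and
\begin{equation}\label{gamma}
\dot\Gamma_s(y,y')=P_s(y)\Gamma_s(y,y')+Q_s(y,y')D\Phi_s(y')+\int Q_s(y,y'')\Gamma_s(y'',y')\,d\nu_0(y'').
\end{equation}

\subsection{Preliminaries on probability}
Let $d_{BL}(\nu,\nu')$ be the supremum of $\int f\,d(\nu-\nu')$ over $1$-Lipschitz $f$ with $|f|\le1$. Put $\beta(Y)=d_{BL}(\nu_Y,\nu_0)$, which tends to $0$ almost surely. Replacing $y_k$ by $y_k'$ moves $\nu_Y$ by at most $\min(2,d(y_k,y_k'))/N$. Define
\[
M_{ik}=\frac{\partial x_i}{\partial y_k},\qquad J_i=|\det M_{ii}|,\qquad W_i=\frac{J_i}{p(y_i)},\qquad
\bar W(y)=\frac{|\det D\Phi_t(y)|}{p(y)}=\frac1{p_t(\Phi_ty)}.
\]
The next three lemmas are proved in the Appendix.

\begin{lemma}\label{flow}
(a) The maps $\Phi^\nu_t$ are homeomorphisms. They and their inverses are $C$-Lipschitz in the point, in $t$, and in $\nu$ for $d_{BL}$.

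(b) Uniformly in $t\le T$, $M_{ii}\to D\Phi_t(y_i)$ and $NM_{ik}\to\Gamma_t(y_i,y_k)$ in probability, for $i\ne k$.

(c) $J_i-|\det D\Phi_t(y_i)|\to0$ as $N\to\infty$ and $\beta(Y)\to0$, uniformly for $t\le T$ and $y_i$ in a compact set.
\end{lemma}

\begin{lemma}\label{coord}
Let $N$ be large. Freeze in $\Omega$ all initial positions except $y_i$, $i\in S$, where $|S|\le3$. For each $i\in S$ choose either $y_i$ or $x_i$ as the coordinate of particle $i$.

(a) This is a $C$-bi-Lipschitz change of coordinates on $\M^S$. If all the $x_i$ are chosen, its Jacobian is $(1+O(N^{-2}))\prod_{i\in S}J_i$.

(b) For $k\notin S$, the point $x_k$ stays within $C/N$ of some point $z_0$. On $\{d(x_i,x_k)<R'\}$ one may also choose $u=\exp_{x_k}^{-1}x_i$, written in the radial frame about $z_0$, as the coordinate of particle $i$. The change of coordinates is bijective and locally $C$-bi-Lipschitz, and $u$ ranges over the whole ball $\{|u|<R'\}$.

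(c) In all these systems, $x_j$ and $y_j$ are $C/N$-Lipschitz in the coordinate of any particle other than $j$.
\end{lemma}

\begin{lemma}\label{dens}
Let $t_N\to t$ and $m\le3$, and observe the $N$-particle system at time $t_N$. Let $\Theta_N$ be uniformly bounded random variables that converge in probability to $\Theta(y_1,\dots,y_m)$. Then the measures $\E[\Theta_N;(x_1,\dots,x_m)\in\cdot\,]$ have uniformly bounded densities. These converge in $L^2_{\rm loc}$ to the density of $\E[\Theta;(\Phi_ty_1,\dots,\Phi_ty_m)\in\cdot\,]$.
\end{lemma}

\section{On the Measure $\rho_t$ and an Upper Bound for $\kappa_N$}

Let $\sigma_t$ be the law of $r=d(x_1,x_2)$, so that $\rho_t=r^2\sigma_t$. Both measures depend on $N$. For a kernel $\varphi$, extended by zero beyond $R$, put
\[
\psi(r)=r\varphi(r),\qquad\xi(x,z)=\varphi(d(x,z))w(x,z),\qquad\xi_j=\xi(x_1,x_j),\qquad F=\sum_{j\ge2}\xi_j.
\]
A superscript $a$, as in $\xi^a$, means that $\varphi$ is replaced by $\varphi1_{[0,a]}$. In this notation
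\begin{equation}\label{kappa2}
\kappa_N(t)=\inf\Big\{q:=\frac{\E|F|^2}{N-1}\ :\ \int\psi^2d\sigma_t=1\Big\}.
\end{equation}
The particle flow is bi-Lipschitz, so $\mu_t$ is absolutely continuous. Since also $\|F\|\le(N-1)\|\xi_2\|$, the infimum may be taken over $\psi\in C_c^\infty(0,R)$.

\begin{definition}
A radius $a\in(0,R]$ is \emph{interior} at time $t$ if $a<D_t$.
\end{definition}

\begin{lemma}\label{rho}
The following hold for large $N$.

(a) Conditionally on $(y_k)_{k\ne1}$, or on $(y_k)_{k\neq2}$, the law of $r$ is at most $C\lambda$ on $[0,R]$.

(b) If $t_N\to t$ and $a$ is interior at time $t$, then $\sigma_{t_N}\ge c_a\lambda$ on $[0,a]$.
\end{lemma}
\begin{proof}
(a) By Lemma \ref{coord}(b), the vector $u$ with $|u|=r$ has a bounded conditional density.

(b) For small $\epsilon$ there is a path from a point $x_0$ to a point at distance greater than $a+\epsilon$ from $x_0$, whose closed $2\epsilon$-neighborhood $\K$ lies in $\Omega_t$. Let $x\in B(x_0,\epsilon)$ and $s\le a$. The sphere of radius $s$ about $x$ lies in $\K$ if $s\le\epsilon$, and meets the path otherwise. So its intersection with $\K$ has area at least $cs^{n-1}$. By Lemmas \ref{flow}(a) and \ref{coord}(a), with probability tending to one, the density of $(x_1,x_2)$ given $(y_k)_{k\ge3}$ is at least $c$ on $\K^2$. Now integrate in polar coordinates.
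\end{proof}

The i.i.d.\ constant was shown in \cite{TTZ} to be sharp for the uniform distribution on the sphere. On the full space $L^2(\rho_t)$ it can never be exceeded.

\begin{proposition}\label{upper}
For all $N\ge2$ and $t\ge0$ we have $\kappa_N(t)\le1$.
\end{proposition}
\begin{proof}
Partition $[0,R]$ into intervals of length at most $\epsilon$, and let $\psi$ take independent uniform random signs on them. Then $\int\psi^2d\sigma_t=\sigma_t([0,R])>0$. The average of $\E\ip{\xi_2}{\xi_3}$ over the signs is at most $\PP(r\le R,\ |r-d(x_1,x_3)|\le\epsilon)$, which tends to $0$ with $\epsilon$. Since $q=\E|\xi_2|^2+(N-2)\E\ip{\xi_2}{\xi_3}$, the claim follows.
\end{proof}

\section{Well-posedness}

The mean-field counterpart of $A$ is
\[
\bar A_t\varphi(x)=\int\xi(x,z)\,d\nu_t(z),\qquad x\in\Omega_t .
\]
The positivity condition of \cite[Theorem 4.2]{TTZ} expresses the injectivity of this operator on a hypothesis space. Our main result is the following.

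\begin{theorem}\label{main}
Assume (A1) and (A2), and let $0<R<\Inj(\M)$.
\begin{itemize}
\item[(i)] If (A3) holds, then for every $T>0$ there are $c>0$ and $N_0$ such that
\[
\|A\varphi\|^2_{L^2(\mu_t)}\ \ge\ c\,\frac{N-1}{N^2}\,\|\varphi\|^2_{L^2(\rho_t)}
\]
for all $N\ge N_0$, all $t\in[0,T]$ and all $\varphi\in L^2([0,R];\rho_t)$.
\item[(ii)] If $R<D_t$ and $\bar A_t$ is injective on $L^2([0,R];r^2\lambda)$, then $\kappa_N(t_N)\to1$ for every sequence $t_N\to t$.
\end{itemize}
\end{theorem}

By Proposition \ref{upper}, the order in (i) is optimal. The proof examines a sequence of normalized kernels for which $q$ is small. Its mass can remain in a weak limit, disappear from that limit at interior radii, or escape to distances near and beyond $D_t$. Propositions \ref{weak}, \ref{osc} and \ref{tail} treat these three possibilities.

\subsection{Test fields}

We bound $\E|F|^2$ from below by pairing $F$ with a random vector $G$ built from divergences. The weights $W_i$ remove the rough factors $p$ and $J_i$ from the integrals.

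\begin{definition}
A \emph{test field} is a locally Lipschitz map $Y\mapsto v_2(Y)\in T_{x_1}\M\otimes T_{x_2}\M$ on $\Omega^N$. It must be symmetric in $y_3,\dots,y_N$ and vanish unless $y_1,y_2$ lie in some compact set $\K'\subset\Omega$. Let $g_2\in T_{x_1}\M$ be its divergence in $x_2$, with $(y_k)_{k\ne2}$ frozen, and put
\[
H_2=|v_2|+|\nabla_{y_1}v_2|+|\nabla_{y_2}v_2|+N\max_{k\ge3}|\nabla_{y_k}v_2|.
\]
Define $v_j,g_j,H_j$ by exchanging the labels $2$ and $j$. Put $G_j=W_1W_jg_j$ and $G=\sum_{j\ge2}G_j$.
\end{definition}

We often freeze $y_3,\dots,y_N$ and use the coordinates $(x,x')=(x_1,x_2)$. Then $\nabla v_2$ denotes the derivative in these coordinates. By the chain rule and Lemma \ref{coord}(a),
\begin{gather}
g_2=\dv_{x'}v_2+\tr\big(\nabla_xv_2\,M_{12}M_{22}^{-1}\big),\label{g2}\\
\E\ip{\xi_j}{G_2}=\E\iint\ip{\xi_j}{g_2}\,(1+O(N^{-2}))\,dx\,dx'.\label{euler}
\end{gather}

\begin{lemma}\label{test}
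Let $N$ be large and let $v_2$ be a test field.

(a) For bounded $h$, with an implied constant that depends on $v_2$ only through $\inf_{\K'}p$,
\[
\E\Big[h(y_1)\Big|\sum_{j\ge2}W_jg_j\Big|^2\Big]=(N-1)\,\E\big[h(y_1)W_2^2|g_2|^2\big]+O\big(\|h\|_\infty\|H_2\|^2\big).
\]

(b) There are random linear maps $\mathcal B_N$, not depending on $\varphi$ or $v_2$, with $|\mathcal B_N|\le C$ and
\[
\E\ip{\xi_3}{G_2}=\frac1N\,\E\big[W_1W_2\ip{\xi_3}{\mathcal B_N(v_2,\nabla v_2)}\big].
\]
If the observation times $t_N$ converge, then $\mathcal B_N$ converges in probability to a function of $(y_1,y_2,y_3)$.
\end{lemma}

No derivative of $\varphi$ appears in (b). The reason is that the displacement of particle $3$ caused by particle $2$ can be compensated by moving particle $1$, so that $d(x_1,x_3)$ stays fixed.

\begin{proof}
(a) Freeze $y_1,y_4,\dots,y_N$ and use the coordinates $(x_2,x_3)$. The point $x_1$ stays within $C/N$ of some $z_0$, and we take components in the radial frame about $z_0$. Corresponding components of $v_2$ and $v_3$ are vector fields $\alpha\in T_{x_2}\M$ and $\alpha'\in T_{x_3}\M$. By Lemma \ref{coord}(c),
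\[
|\nabla_{x_3}\alpha|\le CH_2/N,\qquad|\nabla_{x_2}\alpha'|\le CH_3/N.
\]
Freezing $x_3$ instead of $y_3$ changes the $x_2$-derivative of $\alpha$ by $O(N^{-1})|\nabla_{x_3}\alpha|$, and the frame contributes $O(N^{-2})|v_2|$. So the corresponding components of $g_2$ and $g_3$ are $\dv_{x_2}\alpha+O(H_2/N^2)$ and $\dv_{x_3}\alpha'+O(H_3/N^2)$.

The supports of $\alpha$ and $\alpha'$ have compact intersection in the image of $\Omega^2$. Derivatives in different factors of a product manifold commute. Mollifying and integrating by parts twice, we obtain
\[
\iint\dv_{x_2}\alpha\ \dv_{x_3}\alpha'\,dx_2dx_3=\iint\tr(\nabla_{x_3}\alpha\ \nabla_{x_2}\alpha')\,dx_2dx_3 .
\]
By Lemma \ref{coord}(a), the conditional expectation of $W_2W_3\ip{g_2}{g_3}$ is therefore bounded in absolute value by $CN^{-2}$ times that of $H_2H_3$. There are fewer than $N^2$ off-diagonal terms, and (a) follows.

(b) Freeze $y_3,\dots,y_N$ and write $z=x_3$, a $C/N$-Lipschitz function of $(x,x')$. Let $u=U(x,z)$ be $\exp_z^{-1}x$ in the radial frame of Lemma \ref{coord}(b). Put
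\[
\mathcal E=(d\exp_z)_u,\qquad\mathcal S=-\mathcal E\,\partial_zU,\qquad b=|\det\mathcal E|\,\mathcal E^Tv_2,\qquad f(u)=-\varphi(|u|)u.
\]
Then $\xi_3=\mathcal Ef(u)$, and $\mathcal E,\mathcal S$ are smooth functions of $(x,z)$. In the coordinates $(u,x')$, the $x'$-divergence of $b$ integrates to zero for almost every $u$. We multiply by $f(u)$, integrate in $u$, and return to $(x,x')$. Since $\partial_xU=\mathcal E^{-1}$,
\[
\frac{\partial x}{\partial x'}\Big|_u=(I-\mathcal S\partial_xz)^{-1}\mathcal S\,\partial_{x'}z,\qquad
du\,dx'=\frac{\det(I-\mathcal S\partial_xz)}{|\det\mathcal E|}\,dx\,dx'.
\]
Hence
\[
0=\iint\Big\langle f(u),\ \dv_{x'}b+\tr\big(\nabla_xb\,(I-\mathcal S\partial_xz)^{-1}\mathcal S\,\partial_{x'}z\big)\Big\rangle
\frac{\det(I-\mathcal S\partial_xz)}{|\det\mathcal E|}\,dx\,dx'.
\]
By the Leibniz rule the integrand is $\ip{\xi_3}{\dv_{x'}v_2+\mathcal T(v_2,\nabla v_2)}$. Here $\mathcal T$ is a linear map that depends smoothly on $(x,z,\partial_xz,\partial_{x'}z)$ and vanishes when $\partial_xz=\partial_{x'}z=0$. It depends on the frame only through the connection coefficients at $z$, which are $O(1/N)$.

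Combining this with \eqref{g2} and \eqref{euler} gives the stated formula, with
\[
\mathcal B_N(v_2,\nabla v_2)=\tr\big(\nabla_xv_2\,NM_{12}M_{22}^{-1}\big)-N\mathcal T(v_2,\nabla v_2)+O(N^{-1})(v_2,\nabla v_2)
\]
on $\{d(x_1,x_3)\le R\}$, and $\mathcal B_N=0$ elsewhere. Finally, $N\partial_xz=NM_{31}M_{11}^{-1}+O(1/N)$ and $N\partial_{x'}z=NM_{32}M_{22}^{-1}+O(1/N)$. So $\mathcal B_N$ is bounded, and it converges by Lemma \ref{flow}.
\end{proof}

By exchangeability, the Cauchy--Schwarz inequality and part (a),
\begin{equation}\label{CS}
\big|\E\ip{\xi_2}{G_2}+(N-2)\E\ip{\xi_3}{G_2}\big|=\frac{|\E\ip FG|}{N-1}\le C\sqrt q\,\|H_2\|.
\end{equation}

\subsection{Distances below the diameter}

In this subsection and the next, $N\to\infty$ along a subsequence, and the system is observed at times $t_N\to t$. We are given $\psi_N\in C_c^\infty(0,R)$ with $\int\psi_N^2d\sigma_{t_N}=1$. The quantities $\xi_j$, $F$ and $q=q_N$ refer to $\psi_N$. By Lemma \ref{rho}(b) and a diagonal argument, we may assume that
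\[
\psi_N\rightharpoonup\psi=r\varphi\quad\text{in }L^2([0,a];\lambda)\text{ for every interior }a.
\]
We write $\xi_{(N)}(x,z)$ and $\xi(x,z)$ for the fields of $\psi_N$ and $\psi$.

Fix a compact set $\K\subset\Omega_t$. There is an interior radius $a_\K$ such that, for $x\in\K$ and $z$ in a small uniform neighborhood of $\Omega_t$,
\begin{equation}\label{aK}
d(x,z)\le R\quad\Longrightarrow\quad d(x,z)\le a_\K .
\end{equation}
If $R<D_t$, take $a_\K=R$. Otherwise, a minimizing geodesic from a point of $\Omega_t$ to $x$ can be prolonged by a fixed length inside $\Omega_t$. It stays minimizing because $D_t\le R<\Inj(\M)$, and this proves \eqref{aK}.

Let $c_\varepsilon(Y)=\min\big(1,(2-\beta(Y)/\varepsilon)_+\big)$. This cutoff is $1/(\varepsilon N)$-Lipschitz in each $y_k$ and tends to $1$ almost surely. Take $\varepsilon$ small and $N$ large. On $\{\beta\le2\varepsilon\}$, Lemma \ref{flow}(a) shows that \eqref{aK} applies to $z=x_j$, and that $x_i\in\K$ forces $y_i$ into a fixed compact set $\K'\subset\Omega$. So for any Lipschitz field $v(x,x')$ supported in $\K^2$,
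\begin{equation}\label{bulk}
v_2=c_\varepsilon(Y)\,v(x_1,x_2)
\end{equation}
is a test field, with $\|H_2\|\le C\|v\|_{H^1}$.

Let $v$ depend on $N$ and stay bounded in $H^1$. Lemmas \ref{test}(b) and \ref{dens} give
\begin{equation}\label{cross}
(N-2)\,\E\ip{\xi_3}{G_2}=\iiint\big\langle\xi^{a_\K}(x,z),\,k(x,x',z)(v,\nabla v)(x,x')\big\rangle\,dx\,dx'dz+o(1),
\end{equation}
with a bounded kernel $k$ that does not depend on $v$ or on the $\psi_N$. Indeed, these lemmas give the formula with $\xi_{(N)}^{a_\K}$ and with kernels $k_N\to k$ in $L^2_{\rm loc}$. The functions $\xi^{a_\K}_{(N)}(x,\cdot)$ are uniformly bounded in $L^2$ and converge weakly for each $x$. Hence their $z$-integrals against $k_N$ converge strongly in $L^2(\K^2)$.

\begin{proposition}\label{weak}
If $q_N$ is bounded, then $\bar A_t\varphi=0$ almost everywhere on $\Omega_t$. If $q_N\to0$, then $\psi=0$.
\end{proposition}
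\begin{proof}
Let $e,Z$ be smooth vector fields supported in $\K$. We have
\[
\E\big[c_\varepsilon\ip{\xi_2}{e(x_1)}\big]=\frac1{N-1}\E\big[c_\varepsilon\ip F{e(x_1)}\big]=O\big(\sqrt{q_N/N}\big).
\]
By Lemma \ref{dens} the left side tends to $\int\ip{\bar A_t\varphi}e\,d\nu_t$. This proves the first claim.

Now let $q_N\to0$, and take $v=e(x)\otimes Z(x')$ in \eqref{bulk}. Put
\[
\Xi(z)=\int\ip{\xi^{a_\K}(x,z)}{e(x)}\,dx,\qquad\zeta(y)=\bar W(y)\,D\Phi_t(y)^{-1}Z(\Phi_ty).
\]
Writing the integral in normal coordinates at $z$ shows that $\|\Xi\|_{C^1}\le C\|\psi\|_{L^2([0,a_\K];\lambda)}$. By \eqref{aK}, the truncation does not affect $\Xi$ on $\Omega_t$. By \eqref{g2} and Lemma \ref{dens},
\begin{equation}\label{diag}
\E\ip{\xi_2}{G_2}\to\int\Xi\,\dv Z\,dx'=-\int d\Xi_{\Phi_ty}\big[D\Phi_t(y)\zeta(y)\big]\,d\nu_0(y).
\end{equation}
We claim that the triple integral in \eqref{cross} equals
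\begin{equation}\label{off}
-\iint d\Xi_{\Phi_ty}\big[\Gamma_t(y,y')\zeta(y')\big]\,d\nu_0(y)\,d\nu_0(y')+\int\ip{\bar A_t\varphi}{\tilde e}\,dx,
\end{equation}
where $\tilde e(\Phi_ty)=\nabla e(\Phi_ty)\int\Gamma_t(y,y')\zeta(y')\,d\nu_0(y')$. Both expressions are bounded linear functionals of $\psi\in L^2([0,a_\K];\lambda)$. It is thus enough to compute $\lim N\E\ip{\xi_3}{G_2}$ for a fixed $\psi\in C_c^\infty(0,a_\K)$. Insert \eqref{g2} in \eqref{euler} and integrate the first term by parts in $x'$. With $z=x_3$,
\begin{align*}
N\E\ip{\xi_3}{G_2}={}&-\E\iint c_\varepsilon\big\langle\nabla_z\xi(x,z)[N\partial_{x'}z\,Z(x')],\,e(x)\big\rangle\,dx\,dx'\\
&+\E\iint c_\varepsilon\big\langle\xi(x,z),\,\nabla e(x)[NM_{12}M_{22}^{-1}Z(x')]\big\rangle\,dx\,dx'+O(N^{-1}).
\end{align*}
By Lemma \ref{flow}(b) and bounded convergence, the two terms tend to the two terms of \eqref{off}.

Since $\bar A_t\varphi=0$, formulas \eqref{CS}, \eqref{diag} and \eqref{off} give
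\[
\int d\Xi_{\Phi_ty}\big[L_t\zeta(y)\big]\,d\nu_0(y)=0.
\]
Keep $e$ fixed, and let $Z$ range over all smooth fields with compact support in $\Omega_t$, enlarging $\K$ as needed. The resulting $\zeta$ are dense in $L^2(\nu_0)$: if $\zeta'$ is orthogonal to all of them, then $(D\Phi_t^{-T}\zeta')\circ\Phi_t^{-1}$ vanishes as a distribution on $\Omega_t$. As $L_t$ is invertible, $d\Xi=0$ on the connected set $\Omega_t$.

This holds for every $e$. So for almost every $x\in\Omega_t$, the function $\xi(x,\cdot)$ is almost everywhere constant on $\Omega_t$. The constant is zero, because $u\mapsto\xi(x,\exp_xu)$ is odd. By the area estimate in the proof of Lemma \ref{rho}(b), $\psi=0$.
\end{proof}

\begin{proposition}\label{osc}
If $\psi=0$, then $q_N\ge\int_0^a\psi_N^2\,d\sigma_{t_N}-o(1)$ for every interior radius $a$.
\end{proposition}
\begin{proof}
By Lemma \ref{rho}, for every random variable $f\ge0$ that does not depend on $y_1$, or does not depend on $y_2$,
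\begin{equation}\label{cond}
\E\big[|\xi_2^a|^2f\big]\le C_a\,\E f .
\end{equation}
Fix $\epsilon\in(0,1)$. We can choose $\chi\in C_c^\infty(\Omega_t)$ so that $h=(\chi\circ\Phi_t)\bar W$ satisfies
\[
\big\|(h(y_1)h(y_2)-1)\,\xi^a_2\big\|\le\epsilon\quad\text{for all large }N.
\]
To do so, take a compact set $E\subset\Omega$ of nearly full $\nu_0$-measure, and let $\chi$ be a mollification of $p_t1_{\Phi_t(E)}$. As the mollification is refined, $h\to1_E$ boundedly in measure, and \eqref{cond} applies.

Put $\Psi_N(s)=-\int_s^\infty\psi_N1_{[0,a]}$. The radial functions $\Psi_N(|u|)$ are bounded in $H_0^1$ of a Euclidean ball and tend to $0$ at every $u\ne0$. By Rellich's theorem, $\Psi_N\to0$ in $L^2(\lambda)$. Let $\mathcal P(x,x')$ be parallel transport from $x'$ to $x$. In \eqref{bulk} take $\K=\operatorname{supp}\chi$ and
\[
v=\chi(x)\chi(x')\,\Psi_N(d(x,x'))\,\mathcal P(x,x').
\]
These fields are bounded in $H^1$, so \eqref{cross} gives $(N-2)\E\ip{\xi_3}{G_2}\to0$. Since $\mathcal P\nabla_{x'}d=w/d$,
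\[
g_2=c_\varepsilon\,\chi(x_1)\chi(x_2)\,\xi_2^a+O\big(|\Psi_N(r)|+H_2/N\big).
\]
The event $\{c_\varepsilon\ne1\}$ is contained in an event of vanishing probability that does not depend on $y_2$. By \eqref{cond} it carries a vanishing part of $\E|\xi_2^a|^2$. By Lemma \ref{flow}(a,c), we may therefore take $\varepsilon$ so small that, for large $N$,
\[
\|G_2-\xi_2^a\|\le2\epsilon,\qquad\|\bar W(y_1)W_2g_2-\xi_2^a\|\le2\epsilon,
\]
and $W_1\le(1+\epsilon)\bar W(y_1)$ wherever $G\neq0$. Apply Lemma \ref{test}(a) with the weight $\bar W^21_{\K'}$. Since $\|\xi_2^a\|\le1$, we get
\[
\frac{\E\ip FG}{N-1}\ge\|\xi_2^a\|^2-2\epsilon-o(1),\qquad
\frac{\E|G|^2}{N-1}\le(1+\epsilon)^2\big(\|\xi_2^a\|+2\epsilon\big)^2+o(1).
\]
Now use $|F|^2\ge2\ip FG-|G|^2$ and let $\epsilon\to0$.
\end{proof}

\subsection{Distances near and beyond the diameter}

Near and beyond $D_t$, the measure $\sigma_{t_N}$ has no lower bound that is uniform in $N$. Every error must be estimated relative to $\sigma_{t_N}$ itself.

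\begin{proposition}\label{tail}
Let $\Omega\neq\M$ be bounded with Lipschitz boundary, let $\inf_\Omega p>0$, and let $D_t\le R$. If $\int_0^a\psi_N^2\,d\sigma_{t_N}\to0$ for every $a<D_t$, then $q_N\not\to0$.
\end{proposition}
\begin{proof}
Suppose that $q_N\to0$. Put $\delta(y)=d(y,\M\setminus\Omega)$, $\delta_i=\delta(y_i)$ and $\delta_*=\min(\delta_1,\delta_2)$. Write $\omega=(y_3,\dots,y_N)$. In each coordinate system of Lemma \ref{coord} with $S=\{1,2\}$, the conditional density given $\omega$ is comparable to $1_{\{\delta_*>0\}}$. We proceed in five steps.

\medskip\noindent\textbf{Step 1. The mass comes from pairs that start near $\partial\Omega$.}
Fix $\eta>0$ and put $E=\{\delta\ge\eta\}$. We claim that $\E[\psi_N(r)^2;\delta_*\ge\eta]\to0$. By \eqref{aK}, $\operatorname{diam}\Phi_t(E)\le D_t-3\epsilon$ for all small $\epsilon>0$. For $s\in[D_t-\epsilon,R]$ let
\[
f_s(\omega)=\min_{y_1,y_2\in E}|r-s|.
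\]
Then $\PP(f_s\ge\epsilon)\ge1/2$ for large $N$, uniformly in $s$. Changing one coordinate of $\omega$ changes $f_s$ by at most $C/N$.

The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\operatorname{Var}h\le\sum_k\E(h-h^{(k)})_+^2$ for a function $h$ of independent variables, where $h^{(k)}$ is obtained by resampling the $k$th variable. For $h=(1-f_s/\epsilon)_+$ it gives
\begin{equation}\label{ES}
\tfrac12\PP(f_s=0)\le\PP(h=1)\,\PP(h=0)\le\operatorname{Var}h\le\frac{C}{N\epsilon^2}\,\PP(f_s<\epsilon).
\end{equation}
Now compute conditional densities of $r$ at $s$ in polar coordinates about $x_1$. The contribution of $E^2$ is at most $C1_{\{f_s=0\}}$. On the other hand, if $f_s<\epsilon$, there is a pair $(x,x')$ in the image of $E^2$ with $|d(x,x')-s|<\epsilon$. For $\epsilon$ small compared with $\eta$, the set $B(x,\epsilon)\times B(x',3\epsilon)$ lies in the image of $\Omega^2$. Every sphere of radius $s$ with center in $B(x,\epsilon)$ passes within $2\epsilon$ of $x'$. So the full conditional density is at least $c_\eta1_{\{f_s<\epsilon\}}$.

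With \eqref{ES}, this gives $\E[\psi_N(r)^2;\delta_*\ge\eta,\ r\ge D_t-\epsilon]\le C_\eta/N$. The range $r<D_t-\epsilon$ is negligible by hypothesis, and the claim follows. Hence there are $\eta_N\to0$ such that
\begin{equation}\label{good}
\E[\psi_N(r)^2;\mathcal G]\to1,\qquad\mathcal G=\{\delta_*\le\eta_N,\ D_t/2\le r\le R\}.
\end{equation}

\medskip\noindent\textbf{Step 2. A test field that detects local oscillation.}
Let $\ell$ run over finitely many powers of $2$ not exceeding $\eta_N$. For each $\ell$, let $I$ run over the intervals $[s_I-2\ell,s_I+2\ell]$ with $s_I\in\ell\mathbb Z\cap[D_t/3,R+\ell]$. Let $\bar\psi_I$ and $\|\psi_N\|_I$ be the mean and the root mean square of $\psi_N$ on $I$. Let $\Psi_I$ be the primitive of $(\psi_N-\bar\psi_I)1_I$ that vanishes outside $I$. Then $|\Psi_I|\le4\ell\|\psi_N\|_I$.

For $r\in I$ write $x_2=\exp_{x_1}(r\theta)$, and put
\[
\hat\delta_I=\delta\big((\Phi^Y_{t_N})^{-1}\exp_{x_1}(s_I\theta)\big).
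\]
By Lemmas \ref{flow}(a) and \ref{coord}(a), we can fix a constant $L\ge1$ with two properties. First, $|\hat\delta_I-\delta_2|\le L\ell$. Second, if $r$ varies in $I$ with $x_1,\theta,\omega$ fixed, then $y_1$ and $y_2$ move by at most $L\ell/2$.

Let $B\ge1$ be an integer, to be chosen in Step 5. Let $\chi:\R^2\to[0,1]$ be a Lipschitz function that equals $1$ on $\{3\le\min(\alpha,\alpha')\le12,\ \alpha'\le12B\}$ and is supported in $\{2\le\min(\alpha,\alpha')\le13,\ \alpha'\le13B\}$. Define
\[
c_I=\chi\Big(\frac{\delta_1}{L\ell},\frac{\hat\delta_I}{L\ell}\Big),\qquad
v_2=\sum_Ic_I\,\Psi_I(r)\ \theta\otimes\partial_r,\qquad
\mathcal O=\sum_Ic_I\,1_I(r)\,(\psi_N(r)-\bar\psi_I)^2 .
\]
The term with index $I$ is supported in
\[
S_I=\{r\in I,\ L\ell\le\delta_*\le14L\ell,\ \delta_2\le14BL\ell\}.
\]
The function $c_I$ is locally $C/\ell$-Lipschitz in $y_1,y_2$, and locally $C/(N\ell)$-Lipschitz in each other variable. So $v_2$ is a test field and
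\[
H_2\le C\sum_I1_{S_I}\big(|\psi_N(r)|+\|\psi_N\|_I\big).
\]
By the second property of $L$, a radial segment $\{r\in I\}$ that meets $S_I$ lies entirely in $S_I'=\{r\in I,\ L\ell/2\le\delta_*\le15L\ell\}$. The conditional density is comparable to $1$ along such a segment. Therefore $\PP(S_I)\|\psi_N\|_I^2\le C\,\E[\psi_N(r)^2;S'_I]$. The sets $S_I'$ have bounded overlap, so
\begin{equation}\label{Hbound}
\|H_2\|^2\le C\sum_I\E\big[\psi_N(r)^2+\|\psi_N\|_I^2;\,S_I\big]\le C.
\end{equation}
All estimates in Steps 2--4 are uniform in the finite set of scales.

\medskip\noindent\textbf{Step 3. The cross term vanishes.}
We first show that, for all $\epsilon>0$,
\begin{equation}\label{tilt}
\E\big[|\xi_3|^2;\ \delta_2\le\epsilon\min(1,N\delta_1)\big]\le C\epsilon .
\end{equation}
Freeze $\omega$ and use the coordinates $(u,y_2)$, where $u=\exp_{x_3}^{-1}x_1$. Then $|\xi_3|=|\psi_N(|u|)|$ does not depend on $y_2$. For fixed $u$, the function $s(y_2)=\min(1,N\delta_1)$ is $C_1$-Lipschitz for some $C_1\ge1$, by Lemma \ref{coord}(c). It suffices to prove that
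\[
\vol\{y\in\Omega:\delta(y)\le\epsilon s(y)\}\le C\epsilon\,\vol\{y\in\Omega:s(y)>0\}.
\]
For $y$ in the first set put $\varrho_y=s(y)/(10C_1)$. On $B(y,5\varrho_y)$ we have $s(y)/2\le s\le3s(y)/2$. By the Vitali covering lemma, there are disjoint balls $B(y,\varrho_y)$ whose fivefold enlargements cover the first set. Within each enlargement, that set is contained in $\{0<\delta\le15C_1\epsilon\varrho_y\}$. Summing Lemma \ref{lip}(b) over these balls proves \eqref{tilt}.

On the support of $H_2$ we have $\delta_2\le\epsilon_N\min(1,N\delta_1)$, where $\epsilon_N=14B\max(1/N,L\eta_N)$. By Lemma \ref{test}(b), \eqref{Hbound} and \eqref{tilt},
\[
(N-2)\,|\E\ip{\xi_3}{G_2}|\le C\,\E\big[|\xi_3|H_2\big]\le C\sqrt{\epsilon_N}\to0 .
\]
Hence \eqref{CS} gives $\E\ip{\xi_2}{G_2}\to0$.

\medskip\noindent\textbf{Step 4. The local oscillation vanishes.}
Use the coordinates $(x,x')$. Since $\theta$ is constant along radial lines and divergences integrate to zero, \eqref{g2} and \eqref{euler} give
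\[
\E\ip{\xi_2}{G_2}=\sum_I\E\iint(\psi_N(r)-\bar\psi_I)\,\dv_{x'}\big(c_I\Psi_I\,\partial_r\big)\,dx\,dx'+O(N^{-1}).
\]
Along a radial line, $x$ and $\theta$ are fixed. So $c_I$ varies only through the map $(\Phi^Y_{t_N})^{-1}$, and $|\partial_rc_I|\le C/(N\ell)$. Also $\dv\partial_r$ is bounded on the range in question. Thus
\[
\dv_{x'}\big(c_I\Psi_I\,\partial_r\big)=c_I1_I(r)(\psi_N(r)-\bar\psi_I)+O(\eta_N+N^{-1})\,\|\psi_N\|_I\,1_{S_I}.
\]
By \eqref{Hbound}, $\E\mathcal O\le C|\E\ip{\xi_2}{G_2}|+o(1)\to0$. By monotone convergence, $\E\mathcal O\to0$ also when all dyadic $\ell\le\eta_N$ are included, as they are from now on.

\medskip\noindent\textbf{Step 5. A dilation away from the boundary.}
Let $\mathbf n$ and $c_0$ be as in Lemma \ref{lip}(a), and let $\mathcal F_s$ be the flow of $\mathbf n$. For $\tau\in(0,1)$, let $Y'$ be $Y$ with $y_2$ replaced by $\mathcal F_{\tau\delta_*}(y_2)$, and let $r'=r(Y')$. Then $Y'\in\Omega^N$.

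The map $Y\mapsto Y'$ is injective. Indeed, if $y_2$ and $\tilde y_2$ have the same image, then $\tilde y_2=\mathcal F_s(y_2)$ with $|s|\le\tau d(y_2,\tilde y_2)\le\tau|s|$, so $s=0$. Its Jacobian is $|\det D\mathcal F_{\tau\delta_*}|\,(1+\tau\ip{\mathbf n}{\nabla_{y_2}\delta_*})$. On $\mathcal G$ this is at least
\begin{equation}\label{jac}
(1-C\eta_N)\big(1+c_0\tau1_{\{\delta_2<\delta_1\}}\big).
\end{equation}
Fix $\tau\le1/10$ so small that $|r'-r|\le\delta_*/(10L)$. Then fix $B\ge4/(c_0\tau)$.

Let $Y\in\mathcal G$ with $\delta_2\le B\delta_1$. Choose $\ell$ with $5L\ell\le\delta_*<10L\ell$, and $I$ at scale $\ell$ with $|r-s_I|\le\ell$. Then $r,r'\in I$ and $c_I(Y)=c_I(Y')=1$. Consequently
\begin{equation}\label{close}
|\psi_N(r')-\psi_N(r)|^2\le2\mathcal O(Y)+2\mathcal O(Y').
\end{equation}
Let $\PP'=dy_1\,dy_2\,d\nu_0^{\otimes(N-2)}$ on $\Omega^N$. This measure is comparable to $\PP$, uniformly in $N$. Put
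\[
m(j)=\int\psi_N(r)^2\,1_{\{\delta_2\le j\delta_1\}}\,d\PP',\qquad m(\infty)=\int\psi_N(r)^2\,d\PP'\in[c,C].
\]
The positive level sets of $\delta$ are null, since $|\nabla\delta|=1$ almost everywhere in $\Omega$. So $m(1)=m(\infty)/2$ by symmetry.

For $1\le j\le B$, the map $Y\mapsto Y'$ sends $\mathcal G\cap\{\delta_2\le j\delta_1\}$ into $\{\delta_2\le(j+1)\delta_1\}$. We change variables and use \eqref{jac}. Then we replace $\psi_N(r')$ by $\psi_N(r)$, using \eqref{close} and Step 4, and remove $\mathcal G$, using \eqref{good}. The result is
\[
m(j+1)\ge m(j)+c_0\tau\,m(1)-o(1).
\]
Summing over $j$ gives $m(\infty)\ge2m(\infty)-o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) If the claim fails, then by \eqref{kappa2} there is a normalized sequence with $t_N\to t\in[0,T]$ and $q_N\to0$. Proposition \ref{weak} gives $\psi=0$. Proposition \ref{osc} then gives $\int_0^a\psi_N^2\,d\sigma_{t_N}\to0$ for every interior $a$. If $R<D_t$, the choice $a=R$ contradicts the normalization. Otherwise $\Omega$ is bounded and different from $\M$, and by (A3) we contradict Proposition \ref{tail}.

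(ii) If the claim fails, then by Proposition \ref{upper} there is a normalized sequence with $\lim q_N<1$. Proposition \ref{weak} and the injectivity of $\bar A_t$ give $\psi=0$. Proposition \ref{osc} with $a=R$ gives $\lim q_N\ge1$, a contradiction.
\end{proof}

\subsection{Discussion of the sharp constant on specific manifolds}

\subsubsection{Sphere}
For the uniform distribution on the sphere, $\nu_t=\nu_0$ and $\bar A_t=0$ by symmetry. The next result shows that injectivity cannot be dropped from Theorem \ref{main}(ii), and that the constant in (i) must depend on $T$.

\begin{proposition}
Let $\M=\mathbb S^n$, let $p$ be constant, and let $0<R<\pi$. There is a smooth kernel $\phi$ supported in $[0,R]$ such that $\int_0^\infty\liminf_N\kappa_N(t)\,dt<\infty$.
\end{proposition}
\begin{proof}
Take a nonzero $h\in C_c^\infty(0,R/2)$. Define $V$ by $V(d(x,x'))=\int h(d(x,z))h(d(x',z))\,dz$, and let $\phi(r)=V'(r)/r$. This kernel is smooth and nonzero. Let $\bar h$ be the mean of $h(d(x,\cdot))$, and put
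\[
\mathcal U=\frac12\int\Big(\frac1N\sum_jh(d(x_j,z))-\bar h\Big)^2dz=\frac1{2N^2}\sum_{i,j}V(d(x_i,x_j))-\text{const}.
\]
Then \eqref{system} reads $\dot x_i=-N\nabla_{x_i}\mathcal U$, so $\dot{\mathcal U}=-\frac1N\sum_i|\dot x_i|^2$. Since $\mathcal U\ge0$ and the initial positions are independent,
\[
\frac{N-1}{N^2}\int_0^\infty\kappa_N(t)\|\phi\|^2_{L^2(\rho_t)}\,dt\le\int_0^\infty\|A\phi\|^2_{L^2(\mu_t)}\,dt\le\E\,\mathcal U(0)\le\frac CN .
\]
By Lemma \ref{flow}(a), $\|\phi\|_{L^2(\rho_t)}\to\|\phi\|_{L^2(\rho_0)}>0$ for each $t$. Fatou's lemma concludes the proof.
\end{proof}

\subsubsection{Hyperbolic and Euclidean space}

\begin{proposition}
Let $\M=\mathbb H^n$ or $\R^n$, and assume (A1) and (A2) with $\Omega=\M$. Then, for all $R,T<\infty$,
\[
\lim_{N\to\infty}\ \sup_{t\le T}|\kappa_N(t)-1|=0 .
\]
\end{proposition}
\begin{proof}
By Theorem \ref{main}(ii), it suffices to show that each $\bar A_t$ is injective. Put $\Psi(s)=-\int_s^\infty\psi$ and regard it as a radial $H^1$ function with compact support. Then $\bar A_t\varphi=-\nabla(p_t*\Psi)$. If this vanishes, then $p_t*\Psi$ is constant and integrable, hence zero.

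We use the Fourier transform, which on $\mathbb H^n$ is Helgason's \cite[Chapter III]{He}. It is an isometry on $L^2$, and it turns convolution with $\Psi$ into multiplication by the spherical transform $\widehat\Psi$. This is an entire function of the spectral parameter, because $\Psi$ has compact support. If $\Psi\ne0$, the zeros of $\widehat\Psi$ are discrete, and convolution with $\Psi$ is injective on $L^2$. But $0\ne p_t\in L^2$. Hence $\Psi=0$ and $\varphi=0$.
\end{proof}

\subsection{Generalization}

Since Theorem \ref{main} holds at each time separately, it applies to any observation schedule. The schedule need not contain $t=0$.

\begin{corollary}
Assume (A1)--(A3). Let $\pi$ be a probability measure on $[0,T]$, and put $\mu=\int\mu_t\,d\pi(t)$ and $\rho=\int\rho_t\,d\pi(t)$. With $c>0$ and $N_0$ independent of $\pi$,
\[
\|A\varphi\|^2_{L^2(\mu)}\ge c\,\frac{N-1}{N^2}\|\varphi\|^2_{L^2(\rho)}\qquad\text{for all }N\ge N_0,\ \varphi\in L^2([0,R];\rho).
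\]
If $\Omega=\M$ is compact, one may take $N_0=2$.
\end{corollary}
\begin{proof}
Integrate Theorem \ref{main}(i) against $\pi$. In the compact case, for each of the finitely many $N<N_0$, the density of $\mu_t$ with respect to $\mu_0$ is bounded above and below, uniformly in $t\le T$. The bound $\kappa_N(0)\ge1$ of \cite{TTZ} then gives $\inf_{t\le T}\kappa_N(t)>0$, and we decrease $c$.
\end{proof}

When $\pi$ is uniform on the observation times, this is the geometric coercivity condition of \cite{MMQZ}. The constant depends neither on the hypothesis space nor on the number of observation times.

\section{An Example Where Stability Fails}\label{sec:fail}

The bound $\kappa_N(0)\ge1$ does not depend on the initial distribution. We now show that no such bound exists at positive times. The example uses a self-stress of three collinear points; see \cite{HMZ} for the role of self-stresses in learning from steady states. In contrast with the simplex example of \cite[Section 5]{TTZ}, the particles start i.i.d.

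\begin{proposition}
Assume (A1). Let $0<a<b$ with $a+b<R$, and suppose that
\[
\Delta:=a\phi(a)+b\phi(b)-(a+b)\phi(a+b)\ne0.
\]
Let $\gamma$ be a unit-speed geodesic, and let $\nu_0$ be uniform on $\{\gamma(0),\gamma(a),\gamma(a+b)\}$. For every $N\ge3$ and all sufficiently small $t>0$, the operator $A$ is not injective on $L^2([0,R];\rho_t)$. For such $N$ and $t$, the infimum of $\kappa_N(t)$ over densities satisfying (A2) and (A3) is zero.
\end{proposition}
\begin{proof}
For small times the particles move along $\gamma$ in three groups, of sizes $n_1+n_2+n_3=N$. Let $\{i,j,k\}=\{1,2,3\}$. If groups $i$ and $j$ are nonempty, \eqref{system} shows that their distance is
\[
r_{ij}(t)=r_{ij}(0)\big(1-t\phi(r_{ij}(0))\big)\pm t\,n_k\Delta/N+O(t^2),
\]
with the minus sign only for $\{i,j\}=\{1,3\}$. For small $t>0$, each of these finitely many values determines the pair $\{i,j\}$ and the number $n_k$. So there is $\psi\in C_c^\infty(0,R)$ such that, in every configuration,
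\[
\psi(r_{12})=n_3,\qquad\psi(r_{23})=n_1,\qquad\psi(r_{13})=-n_2 .
\]
For this kernel the forces on the three groups are $n_2n_3-n_3n_2$, $n_3n_1-n_1n_3$ and $n_1n_2-n_2n_1$, times $\dot\gamma/N$. Hence $A\varphi=0$. On the other hand $\|\varphi\|_{L^2(\rho_t)}>0$, since all three groups are nonempty with positive probability.

Both squared norms are expectations of bounded continuous functions of $Y$. Approximating $\nu_0$ weakly by densities that are bounded above and below on a fixed ball proves the last claim.
\end{proof}

\section{Conclusion}

The stability bound of \cite{TTZ} survives the correlations created by the dynamics. It keeps its optimal order at every time and at every observed distance up to $R$. When $R<D_t$ and the mean-field operator is injective, it also keeps its constant in the limit $N\to\infty$.

Our argument is by compactness, so it gives no explicit values for $c$ and $N_0$. The finitely many $N<N_0$ are covered only for fully supported data on compact manifolds. It remains open to find the limit of $\kappa_N(t)$ when $\bar A_t$ has a null space, and to treat kernels whose range reaches the cut locus.

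\section{Appendix}

\begin{proof}[Proof of Lemma \ref{flow}]
(a) This is Dobrushin's argument \cite{Do}. The velocity fields $\int K(\cdot,\Phi^\nu_sy')\,d\nu(y')$ are uniformly bounded and Lipschitz. So their flows and inverse flows are Lipschitz in the point and in time. Let $\Delta(s)=\sup_yd(\Phi_s^\nu y,\Phi_s^{\nu'}y)$. Since $y'\mapsto K(x,\Phi^\nu_sy')$ is bounded and Lipschitz, the two velocity fields differ by at most $C\Delta(s)+Cd_{BL}(\nu,\nu')$. The first variation of distance and Gr\"onwall's inequality give $\Delta\le Cd_{BL}(\nu,\nu')$. The same bound for the inverses follows because they are Lipschitz. This estimate also constructs $\Phi^\nu$ as a limit of flows of empirical measures.

(b), (c) The field $K$ is $C^1$ outside finitely many level sets of $d$, which are closed and null. The particle flow is bi-Lipschitz, so almost every trajectory spends zero time in these sets. Along such trajectories,
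\[
\dot M_{ik}=P_i^NM_{ik}+\frac1N\sum_{j\ne i}\nabla_2K(x_i,x_j)M_{jk},\qquad P^N_i=\frac1N\sum_{j\ne i}\nabla_1K(x_i,x_j).
\]
We read this equation in parallel frames along the trajectories. By (a), $|M_{ii}|\le C$ and $|M_{jk}|\le C/N$ for $j\ne k$. For $k=i$ the last sum in the equation for $M_{ik}$ is therefore $O(1/N)$.

Suppose that $N\to\infty$, $\beta(Y)\to0$ and $y_i\to y$. Then $x_i(\cdot)\to\Phi_\cdot(y)$ in $C^1([0,T])$, so the frames converge. The empirical measure at time $s$ converges weakly to $\nu_s$, which gives no mass to spheres. Hence $P_i^N\to P_s(y)$ for each $s$, and Gr\"onwall's inequality gives $M_{ii}\to D\Phi_s(y)$ uniformly in $s$. For the same reason $P_s$ and $D\Phi_s$ are continuous in $y$. This proves (c), by compactness, and the first part of (b).

Finally, let $e_N(s)=\E\sup_{s'\le s}|NM_{21}(s')-\Gamma_{s'}(y_2,y_1)|$. Subtract \eqref{gamma} from the equation for $NM_{21}$. For each $s$, the coefficients $P^N_2$, $M_{11}$ and $\nabla_2K(x_2,x_j)$ converge in $L^1$, the last uniformly in $j$ by exchangeability. Conditionally on $y_1,y_2$, the law of large numbers applies to $\frac1N\sum_{j\ge3}Q_s(y_2,y_j)\Gamma_s(y_j,y_1)$. Using exchangeability again, we get $e_N(s)\le o(1)+C\int_0^se_N$. Thus $e_N(T)\to0$.
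\end{proof}

\begin{proof}[Proof of Lemma \ref{coord}]
By Lemma \ref{flow}(a), the maps $\Phi^Y_t$ and $(\Phi_t^Y)^{-1}$ are $C/N$-Lipschitz in each $y_i$, and they move by at most $C/N$ when $y_i$ is changed arbitrarily. Given values of the chosen coordinates, each unknown $y_i$ solves
\[
y_i=(\Phi^Y_t)^{-1}x_i\qquad\text{or}\qquad y_i=(\Phi_t^Y)^{-1}\exp_{\Phi^Y_t(y_k)}u .
\]
The right-hand sides are $C/N$-Lipschitz in $(y_j)_{j\in S}$ and $C$-Lipschitz in $x_i$ or $u$. The contraction principle gives a unique solution, with the stated Lipschitz bounds. Conversely, the coordinates are locally $C$-Lipschitz in $Y$. The Jacobian formula follows because the blocks $M_{ii}$ and their inverses are bounded, while the off-diagonal blocks are $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dens}]
Let $k$ be the density of the limit measure. Given $(y_j)_{j>m}$, the density at $(x_1,\dots,x_m)$ is $(1+O(N^{-2}))\,\Theta_N\prod_{i\le m}p(y_i)/J_i$, which is bounded. By Lemma \ref{flow}(b), it converges to $k(\Phi_ty_1,\dots,\Phi_ty_m)$, locally in measure for $dy_1\cdots dy_m$ times the law of $(y_j)_{j>m}$. The function $k(x_1,\dots,x_m)$ has the same limit. This is clear for continuous $k$. It follows in general by $L^1$ approximation, since the changes of variables are uniformly bi-Lipschitz. Hence the conditional densities tend to $k$ in $L^1_{\rm loc}$, in expectation. Averaging and using boundedness gives the claim.
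\end{proof}

\begin{lemma}\label{lip}
Let $\Omega\ne\M$ be a bounded domain with Lipschitz boundary, and let $\delta(y)=d(y,\M\setminus\Omega)$.

(a) There are $c_0>0$ and a smooth compactly supported vector field $\mathbf n$ with $|\mathbf n|\le1$, such that $\ip{\mathbf n}{\nabla\delta}\ge c_0$ almost everywhere on $\{0<\delta<c_0\}$.

(b) For $y\in\Omega$, $0<\varrho\le1$ and $\epsilon>0$,
\[
\vol\big(B(y,5\varrho)\cap\{0<\delta\le\epsilon\varrho\}\big)\le C\epsilon\,\vol\big(B(y,\varrho)\cap\Omega\big).
\]
\end{lemma}
\begin{proof}
Cover $\partial\Omega$ by finitely many charts in which $\Omega$ is the region above a Lipschitz graph.

(a) Let $\delta$ be differentiable at a point $y$ near the boundary, and let $y_*$ be a nearest boundary point. The ball $B(y,\delta(y))$ misses an exterior cone at $y_*$ with axis $-\partial_n$ and fixed aperture. So the unit tangent at $y_*$ of the geodesic toward $y$ has inner product at least $c$ with $\partial_n$. In the chart, $\nabla\delta(y)$ differs from this tangent by $O(\delta(y))$. Glue the fields $\partial_n$ with a partition of unity and rescale.

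(b) In each chart, $\delta$ is comparable to the height above the graph. By Fubini's theorem the left side is at most $C\epsilon\varrho^n$. The interior cone condition gives $\vol(B(y,\varrho)\cap\Omega)\ge c\varrho^n$.
\end{proof}

\begin{thebibliography}{LLMTZ21}

\bibitem[BFHM17]{BFHM}
M.~Bongini, M.~Fornasier, M.~Hansen, and M.~Maggioni.
Inferring interaction rules from observations of evolutive systems I: The variational approach.
\emph{Math. Models Methods Appl. Sci.}, 27:909--951, 2017.

\bibitem[BH77]{BH}
W.~Braun and K.~Hepp.
The Vlasov dynamics and its fluctuations in the $1/N$ limit of interacting classical particles.
\emph{Comm. Math. Phys.}, 56:101--113, 1977.

\bibitem[BLM13]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Dob79]{Do}
R.~L. Dobrushin.
Vlasov equations.
\emph{Funct. Anal. Appl.}, 13:115--123, 1979.

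\bibitem[Due19]{Du}
M.~Duerinckx.
On the size of chaos via Glauber calculus in the classical mean-field dynamics.
arXiv:1912.01366, 2019.

\bibitem[Hel08]{He}
S.~Helgason.
\emph{Geometric Analysis on Symmetric Spaces}. American Mathematical Society, second edition, 2008.

\bibitem[HMZ26]{HMZ}
B.~Hao, M.~Maggioni, and M.~Zhong.
Learning interaction kernels from collective steady states.
arXiv:2609.12004, 2026.

\bibitem[LaL23]{LangLu}
Q.~Lang and F.~Lu.
Identifiability of interaction kernels in mean-field equations of interacting particles.
\emph{Found. Data Sci.}, 5, 2023.

\bibitem[LiL20]{LiLu}
Z.~Li and F.~Lu.
On the coercivity condition in the learning of interacting particle systems.
arXiv:2011.10480, 2020.

\bibitem[LLMTZ21]{LLMTZ}
Z.~Li, F.~Lu, M.~Maggioni, S.~Tang, and C.~Zhang.
On the identifiability of interaction functions in systems of interacting particles.
\emph{Stochastic Process. Appl.}, 132:135--163, 2021.

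\bibitem[LMT21]{LMT}
F.~Lu, M.~Maggioni, and S.~Tang.
Learning interaction kernels in heterogeneous systems of agents from multiple trajectories.
\emph{J. Mach. Learn. Res.}, 22(32):1--67, 2021.

\bibitem[LZTM19]{LZTM}
F.~Lu, M.~Zhong, S.~Tang, and M.~Maggioni.
Nonparametric inference of interaction laws in systems of agents from trajectory data.
\emph{Proc. Natl. Acad. Sci. USA}, 116:14424--14433, 2019.

\bibitem[MMQZ21]{MMQZ}
M.~Maggioni, J.~Miller, H.~Qiu, and M.~Zhong.
Learning interaction kernels for agent systems on Riemannian manifolds.
In \emph{International Conference on Machine Learning}, 2021. arXiv:2102.00327.

\bibitem[TTZ23]{TTZ}
S.~Tang, M.~Tuerkoen, and H.~Zhou.
On the identifiability of nonlocal interaction kernels in first-order systems of interacting particles on Riemannian manifolds.
arXiv:2305.12340, 2023.

\bibitem[WSL23]{WSL}
X.~Wang, I.~Seroussi, and F.~Lu.
Optimal minimax rate of learning nonlocal interaction kernels.
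arXiv:2311.16852, 2023.

\end{thebibliography}
\end{document}
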